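# A Worst-Case π/2 Barrier for Nonnegativity Preserving Anderson-Type Acceleration of the Jacobi Tensor Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multilinear systems with a symmetric strong $\mathcal M$-tensor whose Jacobi splitting has convergence factor at most $c$. We study methods that mix the values of the splitting map affinely, with bounded coefficients, and keep their iterates nonnegative. They include the restarted relaxed Anderson method of Liu, Hu and Liu, with any depth and any relaxation parameters. For every order, coefficient bound and $N$, we construct a system of dimension $O(N)$ and an initial subsolution on which every such method has relative residual at least $R^{k+o(k)}$ after $k\le N$ steps. Here $R>c^{\pi/2}$ is given by an elliptic integral. Thus the square-root speed-up of Krylov methods is lost, and less than a factor $\pi/2$ remains. The number $R$ is exact for matrices, and it is exact for every order among methods with prescribed coefficients. Methods that project onto the nonnegative orthant are not covered.

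## 1 Introduction

Consider the multilinear system
$$\mathcal A\mathbf x^{l-1}=\mathbf b,\qquad (\mathcal A\mathbf x^{l-1})_i=\sum_{i_2,\dots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l},\tag{1.1}$$
with a real tensor $\mathcal A$ of order $l\ge2$ and dimension $n$. Such systems arise, for instance, from discretized differential equations (e.g., see [9]). If $\mathcal A$ is a strong $\mathcal M$-tensor and $\mathbf b>0$, there is exactly one positive solution $\mathbf x^*$. A tensor splitting method (TSM) [15] computes it by a fixed-point iteration $\mathbf x_{k+1}=g(\mathbf x_k)$. We write $c<1$ for a bound on its local convergence factor $\rho(\nabla g(\mathbf x^*))$.

Anderson acceleration [2, 22] was applied to (1.1) by Niu et al. [18]. Liu, Hu and Liu [14] proposed a restarted and relaxed version, the RTSMRAA, whose iterates stay nonnegative. It discards an Anderson candidate that has a negative entry or large coefficients, and otherwise averages the candidate with the TSM step. They stated a local estimate with any factor $\bar c>c$, observed much faster convergence in experiments, and asked for the optimal relaxation parameter. This raises the question of how much any choice of parameters can gain.

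Without symmetry no worst-case gain can be expected, as the directed chain used for value iteration in [12] shows. Lerman and Zhang [13] recently characterized the affine contractions on which a fixed depth gains nothing. The symmetric case is much more favorable. For symmetric affine contractions, depth two always improves on $c$ [10], and full depth is essentially GMRES [23]. The optimal factor is the Chebyshev factor $1-\Theta(\sqrt{1-c})$ [11, 16]. To our knowledge, this is also the best known lower bound for the class of nonnegativity preserving methods.

We show that preserving nonnegativity through the choice of coefficients removes the square root. Put
$$a=\min\Big\{c,\frac1{l-1}\Big\},\qquad \Lambda=\int_c^1\frac{(1-c)(1+a)\,dt}{\sqrt{(t-c)(1-ct)(t+a)(1+at)}},\qquad R=e^{-\Lambda}.\tag{1.2}$$
Then $c^{\pi/2}<R<c$, and $\log R/\log c\to\pi/2$ as $c\to1$. For the Jacobi splitting of symmetric tensors we prove the following.

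1. Given a number of steps $N$ and a bound on the coefficients, there are a system and an initial subsolution on which every nonnegative sequence of affine mixing steps has relative residual at least $R^{k+o(k)}$ for $k\le N$. The coefficients may be chosen with full knowledge of the system. For an initial supersolution, or for iterates that may not overshoot $\mathbf x^*$, the bound is essentially $c^k$ (Theorem 4.6).
2. For $l=2$ the bound $R^{k+o(k)}$ holds for all nonnegative vectors of a Krylov space, and it is attained (Corollary 4.7). For a large condition number $\chi$, the optimal factor is about $e^{-\pi/\chi}$. Jacobi gives about $e^{-2/\chi}$ and Chebyshev about $e^{-2/\sqrt\chi}$.
3. For every $l$, the number $R$ is the optimal factor of nonnegativity preserving methods that start from subsolutions and whose coefficients do not depend on the system (Theorem 4.8).

The result resembles the order barrier for positive time stepping [5]. Preserving a convex set by nonnegative mixing coefficients was studied in [7], whereas we allow both signs. The closest extremal problem we know is the Chebyshev problem with an $\ell^1$ constraint on the coefficients [3]. Approximation by polynomials with nonnegative coefficients was studied qualitatively in [19], and the potential theory of such polynomials in [4]. Our attaining polynomials use a function of Zolotarev type (see [1]), and their construction is in the spirit of weighted polynomial approximation [20]. Chains are a standard tool for lower bounds [17]. Here a chain is used to make the signs of the coefficients of a polynomial visible in the iterate.

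Section 2 collects definitions and lemmas. Section 3 describes the class of methods and an algorithm that attains $R$. The bounds are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

## 2 Preliminaries

Inequalities between vectors and the powers $\mathbf x^{[s]}$ are understood entrywise. We write $\|\cdot\|$ for the 2-norm, $\mathbf e$ for the vector of ones, and $d=l-1$. For a polynomial $p$ and an interval $J$, let $\|p\|_J=\max_J|p|$, and let $\|p\|_1$ be the sum of the moduli of its coefficients. The Chebyshev polynomials of the first and second kind are $T_k$ and $U_k$.

A $\mathcal Z$-tensor has nonpositive off-diagonal entries. It is a strong $\mathcal M$-tensor if it equals $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s>\rho(\mathcal B)$, where $\mathcal I$ is the unit tensor.

**Lemma 2.1** ([8, 9]). *A $\mathcal Z$-tensor $\mathcal A$ is a strong $\mathcal M$-tensor if and only if $\mathcal A\mathbf x^{d}>0$ for some $\mathbf x>0$. In this case (1.1) has a unique positive solution for every $\mathbf b>0$.*

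**Lemma 2.2** (Bernstein and Remez, e.g., see [6]). *Let $p$ be a real polynomial of degree at most $k$ and $J$ a compact interval.*

1. *On the ellipse with foci at the ends of $J$ and sum of semi-axes $(1+\varepsilon)|J|/2$, we have $|p|\le(1+\varepsilon)^k\|p\|_J$.*
2. *If $|p|\le1$ on a subset of $J$ of measure at least $\theta|J|$, $0<\theta\le1$, then $\|p\|_J\le T_k(2/\theta-1)$.*

A diagonal scaling brings a symmetric strong $\mathcal M$-tensor to the form $\mathcal A=\mathcal I-\mathcal F$, where $\mathcal F\ge0$ is symmetric with zero diagonal. The Jacobi map, its residual and its Jacobian at the solution are
$$g(\mathbf x)=(\mathcal F\mathbf x^{d}+\mathbf b)^{[1/d]},\qquad f(\mathbf x)=g(\mathbf x)-\mathbf x,\qquad G=\nabla g(\mathbf x^*).$$
We shall specify $\mathcal F$ through $\mathcal F\mathbf x^d=\nabla\Phi(\mathbf x)$, where $\Phi$ is a form of degree $l$ with nonnegative coefficients and no terms $x_i^l$.

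**Definition 2.3.** For $0<c<1$, the class $\mathbb S_l(c)$ consists of all systems of this form, in any dimension, with $\mathcal A$ a strong $\mathcal M$-tensor, $\mathbf b>0$ and $\rho(G)\le c$.

This class is closed under direct sums. As in [14], the set of initial subsolutions is
$$\mathbb I=\{\mathbf x>0:\ 0<\mathcal A\mathbf x^{d}\le\mathbf b\}.$$
For $\mathbf x\ge0$, the entries of $\mathbf b-\mathcal A\mathbf x^d$ and $f(\mathbf x)$ have the same signs. From now on $J=[-a,c]$, with $a$ as in (1.2).

**Lemma 2.4.** *For a system in $\mathbb S_l(c)$ the following hold.*

1. *For $\mathbf x_0\in\mathbb I$ the TSM iterates increase to $\mathbf x^*$, uniformly in $\mathbf x_0$.*
2. *$G$ is diagonalizable and its eigenvalues lie in $J$.*

*Proof.* (1) The map $g$ is monotone on $\mathbb R^n_+$ and $\mathbf x_0\le g(\mathbf x_0)$, so the iterates increase. Let $t=\max_i (\mathbf x_0)_i/x_i^*$. If $t>1$, then $\mathbf x_0\le g(t\mathbf x^*)<t\mathbf x^*$, which is impossible. Hence $g^j(0)\le\mathbf x_j\le\mathbf x^*$. The sequence $g^j(0)$ increases to a positive fixed point, which must be $\mathbf x^*$.

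(2) With $X=\operatorname{diag}(\mathbf x^*)$, the matrix $X^{d-1}G=\mathcal F(\mathbf x^*)^{l-2}$ is symmetric. So $G$ is diagonalizable with real eigenvalues. If $GX\mathbf w=\lambda X\mathbf w$ with real $\mathbf w\neq0$, symmetry gives
$$0\le\sum_{i_1,\dots,i_l}\mathcal F_{i_1\cdots i_l}x^*_{i_1}\cdots x^*_{i_l}(w_{i_1}+\dots+w_{i_l})^2
=l\sum_i w_i^2x_i^*\big(\mathcal F(\mathbf x^*)^d\big)_i+ld\lambda\sum_i w_i^2(x_i^*)^l .$$
Since $\mathcal F(\mathbf x^*)^d\le(\mathbf x^*)^{[d]}$, we get $1+d\lambda\ge0$. Also $|\lambda|\le c$. ∎

## 3 Tensor splitting methods with nonnegative mixing

**Definition 3.1.** Vectors $\mathbf z_0,\dots,\mathbf z_k\in\mathbb R^n_+$ form a *nonnegative mixing sequence with bound $\kappa$* if, for $1\le j\le k$,
$$\mathbf z_j=\gamma_{j0}\mathbf z_0+\sum_{i=1}^{j}\gamma_{ji}\,g(\mathbf z_{i-1}),\qquad \sum_{i=0}^j\gamma_{ji}=1,\qquad\sum_{i=0}^j|\gamma_{ji}|\le\kappa .\tag{3.1}$$

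No rule for finding the coefficients is assumed.

**Remark 3.2.** The RTSMRAA with depth $m$ forms an affine combination $\mathbf y_{j+1}$ of the last at most $m+1$ values of $g$, with least squares coefficients $\alpha_i$. If $\mathbf y_{j+1}\ge0$ and $\sum|\alpha_i|\le\kappa_\alpha$, it sets
$$\mathbf z_{j+1}=\theta_j\mathbf y_{j+1}+(1-\theta_j)g(\mathbf z_j),\qquad \theta_j\in[0,1].$$
Otherwise it sets $\mathbf z_{j+1}=g(\mathbf z_j)$. For all $m$ and $\theta_j$, its iterates therefore form a nonnegative mixing sequence with bound $\max\{1,\kappa_\alpha\}$. Methods that also mix earlier iterates $\mathbf z_i$ with bounded coefficients take the form (3.1) after substitution, with a bound that depends on the number of steps.

The *residual polynomials* of the coefficients in (3.1) are
$$p_0=1,\qquad p_j(t)=\gamma_{j0}+t\sum_{i=1}^j\gamma_{ji}\,p_{i-1}(t).$$
They satisfy $\deg p_j\le j$ and $p_j(1)=1$, so $p_j(t)=1-(1-t)q_j(t)$ for a polynomial $q_j$. If $g$ is affine with linear part $G$, induction gives
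$$\mathbf z_j-\mathbf x^*=p_j(G)(\mathbf z_0-\mathbf x^*),\qquad f(\mathbf z_j)=p_j(G)f(\mathbf z_0),\qquad \mathbf z_j=\mathbf z_0+q_j(G)f(\mathbf z_0).\tag{3.2}$$
The last identity suggests the extremal problem
$$\mathbb P_k^+=\{1-(1-t)q(t):\ \deg q<k,\ q\text{ has nonnegative coefficients}\},\qquad E_k=\min_{p\in\mathbb P_k^+}\|p\|_J .$$

Let $p_k^*$ minimize $\|p\|_J$ among those $p\in\mathbb P_k^+$ with $\|p\|_1\le3$. This set is compact and contains $t^k$. The polynomials $p_k^*$ depend only on $l$ and $c$.

> **Algorithm 1** (Positive extrapolation of the TSM)
>
> 1. Given $\mathbf z_0\in\mathbb I$, set $\mathbf x_0=\mathbf z_0$.
> 2. For $k=1,2,\dots$:
>    - compute $\mathbf x_k=g(\mathbf x_{k-1})$ and set $j=\lfloor\sqrt k\rfloor$;
>    - write $p^*_{k-j}(t)=\sum_i\alpha_it^i$ and output $\mathbf y_k=\sum_{i=0}^{k-j}\alpha_i\mathbf x_{j+i}$.

**Remark 3.3.** By the definition of $\mathbb P^+_{k-j}$, the vector $\mathbf y_k-\mathbf x_j$ is a nonnegative combination of the increments $\mathbf x_{i+1}-\mathbf x_i\ge0$. Hence $\mathbf y_k\ge\mathbf z_0>0$ without any test, and $\mathbf x_0,\dots,\mathbf x_{k-1},\mathbf y_k$ is a nonnegative mixing sequence with bound 3.

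**Definition 3.4.** A *prescribed scheme* assigns to each $k$ the coefficients of a sequence (3.1) of length $k$, independently of the system and of $\mathbf z_0$. No uniform bound $\kappa$ is required. Its output $\mathbf y_k$ is the last term of that sequence.

The scheme *preserves nonnegativity* if all terms are nonnegative for every system in $\mathbb S_l(c)$ and every $\mathbf z_0\in\mathbb I$. It *has factor* $\bar c$ if for every system in $\mathbb S_l(c)$ there are $\tau,\delta>0$ such that
$$\|f(\mathbf y_k)\|\le\tau\,\bar c^{\,k}\|f(\mathbf z_0)\|\tag{3.3}$$
for all $k$ and all $\mathbf z_0\in\mathbb I$ with $\|\mathbf z_0-\mathbf x^*\|\le\delta$.

## 4 Convergence analysis

We first determine the rate of $E_k$. Then we construct systems that force the residual polynomial into $\mathbb P_k^+$.

Let $s_0=\log(1/c)$ and
$$D(t)=\frac{\big(1+c^2-c(t+t^{-1})\big)\big(1+a^2+a(t+t^{-1})\big)}{(1-c)^2(1+a)^2}=\frac{(t-c)(1-ct)(t+a)(1+at)}{(1-c)^2(1+a)^2\,t^2}.$$
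On $\Omega=\{|t|<1/c\}\setminus J$ there is a holomorphic branch $\psi=D^{-1/2}$ with $\psi(1)=1$. It is positive on the unit circle, and we denote its mean there by $\nu>0$. The integral
$$\Psi(t)=\int_t^1\psi(\zeta)\,\frac{d\zeta}{\zeta}$$
is defined on $\Omega$ modulo $2\pi i\nu$. So $V=\operatorname{Re}\Psi$ is harmonic on $\Omega$ and vanishes on the unit circle.

The integrand has integrable singularities at the ends of $J$. On the two sides of $J$ it has opposite, purely imaginary values. Since $\Psi(c)=\Lambda$, the boundary values on $J$ are
$$\Psi_\pm(t)=\Lambda\pm i\vartheta(t)\pmod{2\pi i\nu},\qquad\vartheta\text{ real and continuous}.\tag{4.1}$$
In particular, $V$ extends continuously to $J$ with value $\Lambda$.

**Lemma 4.1.** *The following hold.*

1. *$s_0<\Lambda<\frac\pi2s_0$, and $\Lambda/s_0\to\pi/2$ as $c\to1$.*
2. *$\psi(e^{iy})\ge1-y^2/(2s_0^2)$ for real $y$.*
3. *$V(t)\le s_0\arcsin(\sigma/s_0)$ for $|t|=e^{-\sigma}$ and $0\le\sigma<s_0$.*

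*Proof.* We have
$$D(e^{-s})=\Big(1-\frac{\cosh s-1}{\cosh s_0-1}\Big)\Big(1+\frac{2a(\cosh s-1)}{(1+a)^2}\Big),\qquad \frac1{\cosh s_0-1}=\frac{2c}{(1-c)^2}>\frac{2a}{(1+a)^2}.$$
Since $(\cosh s-1)/s^2$ increases for $s>0$, it follows that
$$1-s^2/s_0^2<D(e^{-s})<1\qquad(0<s<s_0).\tag{4.2}$$
As $\Lambda=\int_0^{s_0}\psi(e^{-s})\,ds$, this gives the inequalities in (1). The substitution $\frac{1-t}{1+t}=\frac{1-c}{1+c}\sin\varphi$ in (1.2) gives
$$\Lambda=2\,\frac{1-c}{1+c}\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-\beta^2\sin^2\varphi}},\qquad\beta=\frac{(1-c)(1-a)}{(1+c)(1+a)}.\tag{4.3}$$
Hence $\Lambda\ge\pi\tanh(s_0/2)$, which proves the limit in (1).

For $s=iy$, the formula for $D(e^{-s})$ gives $0<D\le1+y^2/s_0^2$. This implies (2).

Let $|t|=e^{-s}$ with $0\le s<s_0$. Then $u=\operatorname{Re}(t+t^{-1})$ lies in $[-2\cosh s,2\cosh s]$. The two factors in the first numerator of $D$ have the positive real parts $1+c^2-cu$ and $1+a^2+au$. Their product is a concave quadratic in $u$ with linear coefficient $(a-c)(1-ac)\le0$, so it is smallest at $u=2\cosh s$. Thus $|D(t)|\ge D(e^{-s})$, and $|\psi(t)|\le(1-s^2/s_0^2)^{-1/2}$ by (4.2). Integration along a radius gives (3). ∎

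**Proposition 4.2.** *For all $k\ge1$ and $0<\xi<1$,*
$$\log\frac{10k}{E_k}\le\frac{\Lambda}{1-\xi^2/18}\Big(k+\frac{\pi\log(20k)}{\xi s_0}\Big).\tag{4.4}$$

*Proof.* Let $p=1-(1-t)q\in\mathbb P_k^+$ attain $E_k$, and put $L=\log(10k/E_k)$. If $E_k\ge1/2$, then (4.4) follows from $\Lambda>s_0$. Otherwise, since $p(1)=1$, there is a smallest $r\in(c,1)$ with $|p(r)|=1/2$, and $|p|\le1/2$ on $[0,r]$.

Let $r'=\min\{r,1-1/k\}$. Then $q(r')=(1-p(r'))/(1-r')\le3k/2$. Because $q$ has nonnegative coefficients and degree less than $k$,
$$|q(t)|\le q(r)\le e\,q(r')\qquad(|t|\le r).$$
Hence $|p(t)|\le1+3ek\le10k$ for $|t|\le r$.

Put $P(t)=p(rt)/(10k)$. Then $|P|\le1$ on the unit disc and $|P(1)|=1/(20k)$. Moreover $|P|\le e^{-L}$ on $J$, because $rJ\subset J$. The maximum principle gives
$$\log|P(t)|\le-\frac L\Lambda V(t)\quad(|t|\le1),\qquad \log|P(t)|\le k\log|t|\quad(|t|\ge1).$$

We apply the mean value inequality to the subharmonic function $\log|P(e^{-s})|$ on the circle $|s|=\sigma:=\xi s_0$. The left half of the circle contributes at most $k\sigma/\pi$.

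For the right half, let $W(s)=\int_0^s\psi(e^{-u})\,du$. This function is holomorphic for $|s|<s_0$, and $\operatorname{Re}W(s)=V(e^{-s})$. Cauchy's theorem for $W(s)/s$ and Lemma 4.1(2) give
$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}W(\sigma e^{i\varphi})\,d\varphi=\frac1{2\pi}\int_{-\sigma}^{\sigma}\frac{W(iy)}{iy}\,dy\ge\frac1{2\pi}\int_{-\sigma}^\sigma\Big(1-\frac{y^2}{6s_0^2}\Big)dy=\frac\sigma\pi\Big(1-\frac{\xi^2}{18}\Big).$$
Therefore
$$-\log(20k)\le\frac\sigma\pi\Big(k-\frac L\Lambda\Big(1-\frac{\xi^2}{18}\Big)\Big),$$
which is (4.4). ∎

Letting $\xi\to1$ and using $\Lambda<\pi s_0/2$, we obtain a cruder bound that holds for all $k$ and $c$:
$$E_k\ge c^{2k}(20k)^{-5}.\tag{4.5}$$

**Proposition 4.3.** *For fixed $l$ and $c$, both $\log E_k$ and $\log\|p_k^*\|_J$ equal $-\Lambda k+O(k^{1/3}\log^{2/3}k)$ as $k\to\infty$.*

*Proof.* The lower bound is (4.4) with $\xi=(\log k/k)^{1/3}$. Since $E_k\le\|p_k^*\|_J$, it remains to construct, for large $k$, a sufficiently small $p\in\mathbb P_k^+$ with $\|p\|_1\le3$.

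Let $\sigma=(\log k/k)^{1/3}$ and $r=e^{-\sigma}$. Let $K$ be the largest integer multiple of $1/\nu$ such that
$$Ks_0\arcsin(\sigma/s_0)\le k\sigma-\log(9\sqrt k).$$
Then $K=k-O(k^{1/3}\log^{2/3}k)$. The function
$$Z=e^{-K\Psi}+e^{K\Psi-2K\Lambda}$$
is single valued on $\Omega$. By (4.1), its boundary values on both sides of $J$ are $2e^{-K\Lambda}\cos K\vartheta$. By Morera's theorem it is holomorphic for $|t|<1/c$. It has real Taylor coefficients, and $|Z|\le2e^{-K\Lambda}$ on $J$.

For large $k$ we have $e^{-K\Lambda}\le1/2$, and $V\le\Lambda/2$ on the annulus $r\le|t|\le1$. On this annulus, therefore, $\frac12e^{-KV}\le|Z|\le\frac32e^{-KV}$. By Lemma 4.1(3) and the choice of $K$,
$$\tfrac12\le|Z(t)|\le\tfrac32\quad(|t|=1),\qquad \Big|\frac{t^k}{Z(t)}\Big|\le\frac2{9\sqrt k}\quad(|t|=r).\tag{4.6}$$

Next we find a polynomial close to $t^k$ that is a holomorphic multiple of $Z$. Let $H^2$ be the space of power series with real, square summable coefficients. For $h\in H^2$, split the Laurent series of $t^kh/Z$ in $r\le|t|<1$ as $h_++h_-$, where $h_-$ contains the negative powers. Define
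$$Qh=t^kh-Zh_+=Zh_- .$$
The first expression is holomorphic in the unit disc, and the second is holomorphic across the unit circle. The quadratic mean of $h_-$ on $|t|=1$ is at most its quadratic mean on $|t|=r$. By Parseval's identity, the latter is at most the quadratic mean of $t^kh/Z$ on $|t|=r$. Hence (4.6) gives $\|Q\|\le1/(3\sqrt k)$ on $H^2$.

Let $B$ be the contraction on $H^2$ that deletes the terms of degree less than $k$ and divides by $t^k$. The equation $h=1+BQh$ has a solution with $\|h\|_{H^2}\le3/2$. Write $Qh=w+t^kBQh$ with $\deg w<k$. Then
$$Zh_+=t^kh-Qh=t^k-w,\qquad \|w\|_1\le\sqrt k\,\|Qh\|_{H^2}\le\tfrac12 .$$

Set $p=(t^k-w)/(1-w(1))$, so that $p(1)=1$ and $\|p\|_1\le3$. For $j<k$, the coefficient of $t^j$ in $(1-p)/(1-t)$ is the sum of the coefficients of $p$ of degree greater than $j$. This sum is positive because $\|w\|_1\le1/2$. Thus $p\in\mathbb P_k^+$.

Finally, $p/Z$ is holomorphic on the closed unit disc, and $|p/Z|\le6$ on its boundary. So $\|p\|_J\le12e^{-K\Lambda}$. ∎

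The hard systems are built from two kinds of summands. The first kind realizes a given eigenvalue.

**Lemma 4.4.** *For each $\lambda\in(-a,c]$ there are a system of dimension $l$ in $\mathbb S_l(c)$ with $\mathbf x^*\ge\mathbf e$, and a unit vector $\mathbf v>0$, such that $\|p(G)\mathbf v\|\ge|p(\lambda)|/2$ for every polynomial $p$. If $\lambda\ge0$, then $G\mathbf v=\lambda\mathbf v$.*

*Proof.* For $0\le\mu<1/d$ and $T\ge1$, put
$$\Phi=d\mu T^{2-l}x_1\cdots x_l,\qquad\mathbf x^*=(1,1,T,\dots,T)^{\mathsf T},\qquad b_i=(x_i^*)^d-d\mu/x_i^*>0 .$$
Then $\mathcal A(\mathbf x^*)^d=\mathbf b$, so $\mathcal A$ is a strong $\mathcal M$-tensor. The Jacobian has zero diagonal, and $G_{ij}=\mu(x_i^*)^{-d}(x_j^*)^{-1}$ for $i\ne j$.

If $\lambda\ge0$, take $T=1$, $\mu=\lambda/d$ and $\mathbf v=\mathbf e/\sqrt l$. Then $G\mathbf v=\lambda\mathbf v$ and $\rho(G)=\lambda$.

If $\lambda<0$, take $\mu=-\lambda$. As $T\to\infty$ we have $\rho(G)\to\mu<c$, so we can fix $T$ with $\rho(G)\le c$. The vector $(1,-1,0,\dots,0)$ is a left eigenvector for $\lambda$. Any unit vector $\mathbf v>0$ with $v_1-v_2\ge1/\sqrt2$ is then suitable. ∎

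We call this system the *$\lambda$-block* and give it the initial vectors
$$\mathbf z^\pm=\mathbf x^*\pm\eta(I-G)^{-1}\mathbf v .$$
Since $f(\mathbf z^\pm)=\mp\eta\mathbf v+O(\eta^2)$, for small $\eta>0$ we have $\mathbf z^-\in\mathbb I$, $\mathbf z^+>0$ and $\mathcal A(\mathbf z^+)^d\ge\mathbf b$.

Suppose that $\eta\to0$ along a sequence and that the coefficients in (3.1) converge. Let $p$ be the $k$-th residual polynomial of the limiting coefficients. Differentiability of $g$ at $\mathbf x^*$ and induction in (3.1) give
$$\eta^{-1}f(\mathbf z_k)\to\mp\,p(G)\mathbf v\qquad\text{if }\mathbf z_0=\mathbf z^\pm .\tag{4.7}$$

The second kind of summand has a negligible residual but restricts the polynomial $p$.

**Lemma 4.5.** *Let $N\ge1$. For all small $\eta>0$ there are a system of dimension $N+1$ in $\mathbb S_l(c)$, called the chain, and positive vectors $\mathbf z^\pm$ with $\mathbf z^-\in\mathbb I$ and $\mathcal A(\mathbf z^+)^d\ge\mathbf b$, with the following property.*

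*Let $k\le N$ and let $\eta\to0$ along a sequence. Let $\mathbf z_0,\dots,\mathbf z_k$ be nonnegative mixing sequences that start at $\mathbf z^-$ or at $\mathbf z^+$ and whose coefficients converge. Let $p$ be the limiting $k$-th residual polynomial. Then $\mathbf x^*$, $\mathbf z_j$ and $f(\mathbf z_j)$ are $O(\eta^2)$, and:*

1. *if $\mathbf z_0=\mathbf z^-$, then $p\in\mathbb P_k^+$;*
2. *if $\mathbf z_0=\mathbf z^-$ and $\mathbf z_k\le\mathbf x^*$, or if $\mathbf z_0=\mathbf z^+$, then $p(c)\ge c^k$.*

*Proof.* Index the coordinates by $0,\dots,N$, with unit vectors $\mathbf e_0,\dots,\mathbf e_N$. Let $S\mathbf e_j=\mathbf e_{j+1}$ for $j<N$ and $S\mathbf e_N=0$. Take
$$\Phi=\eta^d\sum_{j=0}^{N-1}x_j^dx_{j+1},$$
and rescale by $x_j=\eta^{j+3}u_j$ and $b_j=\eta^{d(j+3)}\tilde b_j$. With $u_{-1}=u_{N+1}=0$, the system becomes $F_\eta(\mathbf u)=\tilde{\mathbf b}$ and the Jacobi map becomes $h_\eta$, where
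$$F_\eta(\mathbf u)_j=u_j^d-u_{j-1}^d-d\eta^lu_j^{d-1}u_{j+1},\qquad h_\eta(\mathbf u)_j=\big(u_{j-1}^d+d\eta^lu_j^{d-1}u_{j+1}+\tilde b_j\big)^{1/d}.$$
This rescaling preserves signs and the relations (3.1).

For $\mathbf w=(1,2,\dots,N+1)^{\mathsf T}$ and small $\eta$ we have $F_\eta(\mathbf w)>0$. So the tensor is a strong $\mathcal M$-tensor. Choose
$$\tilde{\mathbf b}=\mathbf e_0+2\eta^dF_\eta(\mathbf w)>0 .$$
Then $h_\eta(\mathbf u)$ is jointly continuous for small $\eta\ge0$ and $\mathbf u\ge0$. On the nonnegative orthant its limit is affine:
$$h_0(\mathbf u)=S\mathbf u+\mathbf e_0 .$$

We have $F_0(\mathbf e)=\mathbf e_0$ and $\nabla F_0(\mathbf e)=d(I-S)$. By the implicit function theorem and uniqueness, the positive solution $\mathbf u^*_\eta$ tends to $\mathbf e$. The matrix $G$ is similar to $\nabla h_\eta(\mathbf u_\eta^*)$, which tends to the nilpotent matrix $S$. Hence the chain lies in $\mathbb S_l(c)$ for small $\eta$.

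Let $\mathbf z^-$ correspond to $\eta\mathbf w$, and let $\mathbf z^+$ correspond to $\mathbf u^*_\eta/\eta$. The required inequalities follow from the homogeneity of $F_\eta$. Write $\mathbf u^{(j)}$ for $\mathbf z_j$ in the new coordinates.

Suppose $\mathbf z_0=\mathbf z^-$. By induction, the $\mathbf u^{(j)}$ converge to a nonnegative mixing sequence for $h_0$ that starts at $0$. With $p=1-(1-t)q$, formula (3.2) gives
$$\mathbf u^{(k)}\to q(S)\mathbf e_0,\qquad \mathbf u_\eta^*-\mathbf u^{(k)}\to p(S)\mathbf e .$$
The entries of $q(S)\mathbf e_0$ are the coefficients of $q$, which proves (1). If also $\mathbf z_k\le\mathbf x^*$, then $p(S)\mathbf e\ge0$.

Suppose $\mathbf z_0=\mathbf z^+$. The vectors $\eta\mathbf u^{(j)}$ form a mixing sequence for the map $\eta h_\eta(\cdot/\eta)$. This map is given by the formula for $h_\eta$ with $\eta^d\tilde{\mathbf b}$ in place of $\tilde{\mathbf b}$. It therefore tends to $\mathbf u\mapsto S\mathbf u$, uniformly on bounded subsets of the orthant. Since $\eta\mathbf u^{(0)}\to\mathbf e$, we get $\eta\mathbf u^{(k)}\to p(S)\mathbf e$, and again $p(S)\mathbf e\ge0$.

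The entries $\pi_j$ of $p(S)\mathbf e$ are the partial sums of the coefficients of $p$. In both cases of (2), summation by parts gives
$$p(c)=c^k+(1-c)\sum_{j<k}\pi_jc^j\ge c^k .$$
Finally, $\mathbf u^*_\eta$, $\mathbf u^{(j)}$ and $h_\eta(\mathbf u^{(j)})$ are $O(1/\eta)$ in all cases. This gives the bounds $O(\eta^2)$ in the original coordinates. ∎

We can now prove the main lower bound.

**Theorem 4.6.** *Let $l\ge2$, $0<c<1$, $N\ge1$, $\kappa\ge1$ and $0<\delta<1$. For each assertion below there are a system in $\mathbb S_l(c)$, of dimension at most $(l+1)(N+1)$ and with $\|\mathbf x^*\|\ge1$, and a vector $\mathbf z_0>0$ with $0<\|\mathbf z_0-\mathbf x^*\|\le\delta$, for which the assertion is true. Each residual bound holds for all $1\le k\le N$ and all nonnegative mixing sequences with bound $\kappa$ that start at $\mathbf z_0$.*

1. *$\mathbf z_0\in\mathbb I$, and*
$$\frac{\|f(\mathbf z_k)\|}{\|f(\mathbf z_0)\|}\ge\frac{E_k}{4\sqrt k}=R^{\,k+o(k)} .$$
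*The term $o(k)$ depends only on $k$, $l$ and $c$.*
2. *$\mathbf z_0\in\mathbb I$, and $\|f(\mathbf z_k)\|\ge(1-\delta)c^k\|f(\mathbf z_0)\|$ whenever $\mathbf z_k\le\mathbf x^*$, in particular whenever $\mathbf z_k\in\mathbb I$.*
3. *$\mathcal A\mathbf z_0^{l-1}\ge\mathbf b$, and $\|f(\mathbf z_k)\|\ge(1-\delta)c^k\|f(\mathbf z_0)\|$.*

*Proof.* (1) Let $\lambda_1,\dots,\lambda_{N+1}$ be the zeros of $T_{N+1}$ transplanted to $J$. Let $p$ have degree at most $k\le N$ and Chebyshev coefficients $\hat p_j$ on $J$. Discrete orthogonality and the Cauchy–Schwarz inequality give
$$\frac1{N+1}\sum_ip(\lambda_i)^2=\hat p_0^2+\frac12\sum_{j=1}^k\hat p_j^2\ge\frac{\|p\|_J^2}{2k+1}.\tag{4.8}$$

Take the direct sum of the $\lambda_i$-blocks, with data $G_i,\mathbf v_i$, and of the chain. Start at $\mathbf z^-$ in every summand, with the same $\eta$. For small $\eta$, the system and $\mathbf z_0$ have the stated properties, except possibly the residual bound.

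Suppose that this bound fails for arbitrarily small $\eta$. The coefficients are bounded by $\kappa$. So along some sequence $\eta\to0$, the failing index $k$ is constant and the coefficients converge. Let $p$ be the limiting residual polynomial.

A mixing sequence restricts to each summand with the same coefficients. Hence Lemma 4.5 gives $p\in\mathbb P_k^+$ and shows that the chain contributes $O(\eta^2)$ to the residuals. By (4.7), Lemma 4.4 and (4.8),
$$\frac{\|f(\mathbf z_k)\|^2}{\|f(\mathbf z_0)\|^2}\to\frac1{N+1}\sum_i\|p(G_i)\mathbf v_i\|^2\ge\frac{E_k^2}{4(2k+1)}>\frac{E_k^2}{16k}.$$
This is a contradiction. The asymptotic form of the bound follows from Proposition 4.3.

(2), (3) Take the direct sum of the $c$-block and the chain. Start at $\mathbf z^-$ for (2) and at $\mathbf z^+$ for (3). In the same argument, the ratio $\|f(\mathbf z_k)\|/\|f(\mathbf z_0)\|$ now tends to $|p(c)|$, which is at least $c^k$ by Lemma 4.5(2). Every vector in $\mathbb I$ lies below $\mathbf x^*$ by Lemma 2.4. ∎

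By Remark 3.2, one system serves for all depths and all relaxation sequences of the RTSMRAA, even if they are tuned in hindsight. As $\varepsilon\to0$, reducing the residual by the factor $\varepsilon$ takes at least $(1-o(1))\Lambda^{-1}\log(1/\varepsilon)$ steps in the worst case, and $\Lambda^{-1}>\frac2\pi s_0^{-1}$.

For $l\ge3$ the theorem also covers the Gauss–Seidel version in [14]. If the chain is numbered backwards, the majorization matrix $(a_{ij\cdots j})$ is upper triangular, and the two splittings coincide.

For matrices, neither a coefficient bound nor nonnegativity of the intermediate iterates is needed. Let $\mathcal K_k=\operatorname{span}\{\mathbf b,A\mathbf b,\dots,A^{k-1}\mathbf b\}$.

**Corollary 4.7.** *Let $l=2$. For every system $A\mathbf x=\mathbf b$ in $\mathbb S_2(c)$ and every $k$, there is a nonnegative $\mathbf y\in\mathcal K_k$ with $\|\mathbf b-A\mathbf y\|\le E_k\|\mathbf b\|$. Conversely, for every $N$ there is a tridiagonal system in $\mathbb S_2(c)$ of dimension $3(N+1)$ such that*
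$$\|\mathbf b-A\mathbf y\|\ge\frac{E_k}{4\sqrt k}\,\|\mathbf b\|\qquad\text{for all nonnegative }\mathbf y\in\mathcal K_k,\quad1\le k\le N .$$
*With $\chi=\frac{1+c}{1-c}$, we have $\lim_k E_k^{1/k}=\exp\big(-\frac\pi\chi(1+O(\chi^{-4}))\big)$ as $\chi\to\infty$.*

*Proof.* Here $G=I-A$ is symmetric and nonnegative. The vectors of $\mathcal K_k$ are $\mathbf y=q(G)\mathbf b$ with $\deg q<k$, and their residuals are $p(G)\mathbf b$ with $p=1-(1-t)q$. A minimizer for $E_k$ gives the first assertion.

For the converse, take the matrix from the proof of Theorem 4.6(1). Replace the right-hand side of the $i$-th block by $\mathbf v_i$, and keep that of the chain. Suppose that the bound fails along a sequence $\eta\to0$, for a fixed $k$. Then the values $p(\lambda_i)$ are bounded, so by (4.8) we may assume that $p$ and $q$ converge.

In the rescaled coordinates, the chain part of $\mathbf y$ is $q(S+\eta^2S^{\mathsf T})\tilde{\mathbf b}$. It tends to the coefficient vector of the limit of $q$. So the limit of $p$ lies in $\mathbb P_k^+$, and (4.8) gives a contradiction as before.

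The last assertion follows from Proposition 4.3 and (4.3), where $\beta=\chi^{-2}$. ∎

The next theorem shows that $R$ is attained for nonlinear systems too.

**Theorem 4.8.** *Let $l\ge2$ and $0<c<1$.*

1. *Algorithm 1 preserves nonnegativity and has every factor $\bar c>R$. The estimate (3.3) holds for all $\mathbf z_0\in\mathbb I$. For $l=2$, the constant $\tau$ depends only on $c$ and $\bar c$.*
2. *No prescribed scheme that preserves nonnegativity has a factor $\bar c<R$.*

*Proof.* (1) Nonnegativity was shown in Remark 3.3. For $l=2$ we have $f(\mathbf y_k)=G^jp^*_{k-j}(G)f(\mathbf z_0)$ with $G$ symmetric, and Proposition 4.3 applies.

For general $l$ we use the classical description of the spectrum of a holomorphic composition operator (cf. [21]). Fix $c'\in(c,1)$, and let $|\cdot|$ be the maximum norm of $\mathbb C^n$ in an eigenbasis of $G$. On a small ball $\mathbb B=\{|\mathbf x-\mathbf x^*|<\varrho\}$, the map $g$ is holomorphic and $|g(\mathbf x)-\mathbf x^*|\le c'|\mathbf x-\mathbf x^*|$.

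For integers $s\ge1$, let $X_s$ be the Banach space of bounded holomorphic functions on $\mathbb B$ that vanish to order at least $s$ at $\mathbf x^*$. The Schwarz lemma gives
$$|\phi(\mathbf x)|\le\|\phi\|_\infty\big(|\mathbf x-\mathbf x^*|/\varrho\big)^s\qquad(\phi\in X_s).\tag{4.9}$$
So the operator $C\phi=\phi\circ g$ on $X_1$ leaves $X_s$ invariant and has norm at most $(c')^s$ there.

The monomials of degrees $1,\dots,s-1$ in the eigencoordinates form a basis of $X_1/X_s$. In this basis $C$ is triangular, and its diagonal entries are products of eigenvalues of $G$. These products lie in $J$, because $a\le c<1$ makes $J$ closed under multiplication. Thus the spectrum of $C$ lies in $J\cup\{|t|\le(c')^s\}$ for every $s$, and hence in $J$.

The Cauchy integral for $p(C)$ and Lemma 2.2(1) now give, for every $\varepsilon>0$, a constant $M_\varepsilon$ with
$$\|p(C)\|\le M_\varepsilon(1+\varepsilon)^{\deg p}\|p\|_J$$
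for all real polynomials $p$.

By Lemma 2.4, we have $\mathbf x_j\in\mathbb B$ for $j=\lfloor\sqrt k\rfloor$ and all $k\ge k_0$, where $k_0$ does not depend on $\mathbf z_0$. Monotonicity also gives $\|\mathbf x_i-\mathbf x^*\|\le\|\mathbf z_0-\mathbf x^*\|$ for all $i$. If $\phi(\mathbf x)$ is a coordinate of $\mathbf x-\mathbf x^*$, then the same coordinate of $\mathbf y_k-\mathbf x^*$ equals $(p^*_{k-j}(C)\phi)(\mathbf x_j)$. By (4.9) and Proposition 4.3, with $\varepsilon$ small enough,
$$\|\mathbf y_k-\mathbf x^*\|\le\tau'\bar c^{\,k}\|\mathbf z_0-\mathbf x^*\|.\tag{4.10}$$
The indices $k<k_0$ are absorbed in $\tau'$, since $\|\mathbf y_k-\mathbf x^*\|\le3\|\mathbf z_0-\mathbf x^*\|$.

Both $\mathbf z_0$ and $\mathbf y_k$ lie in the box $0\le\mathbf x\le3\mathbf x^*$. On this box $f$ is smooth and vanishes only at $\mathbf x^*$, where its Jacobian is invertible. So $\|f(\mathbf x)\|$ and $\|\mathbf x-\mathbf x^*\|$ are comparable there, and (3.3) follows.

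(2) Let a nonnegativity preserving scheme have factor $\bar c$, and let $p_k$ be the residual polynomial of $\mathbf y_k$. Lemma 4.5(1) with $N=k$ shows that $p_k\in\mathbb P_k^+$. Apply (3.3) to the $\lambda$-block and let $\eta\to0$. By (4.7),
$$\sup_k|p_k(\lambda)|\,\bar c^{\,-k}<\infty\qquad\text{for every }\lambda\in(-a,c].$$
Given $\theta<1$, this supremum is therefore at most some $M$ on a subset of $J$ of measure at least $\theta|J|$. Lemma 2.2(2) gives $E_k\le M\bar c^{\,k}T_k(2/\theta-1)$. Take $k$-th roots, let $k\to\infty$, and then let $\theta\to1$. We obtain $R\le\bar c$. ∎

**Remark 4.9.** The results have the following limits.

- In Theorem 4.6 the dimension grows with $N$, as in the classical bounds [16, 17], and the entries of $\mathbf x^*$ vary widely in size. On a fixed system, the sign constraint is inactive sufficiently close to $\mathbf x^*$. So we make no claim about the asymptotic factor of an adaptive method on a fixed system.
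- For $l\ge3$, the constant $\tau$ in Theorem 4.8 may depend on the system. We do not claim a matching upper bound that is uniform over $\mathbb S_l(c)$.
- The barrier concerns nonnegativity obtained through the coefficients, for example by restarting or relaxation. If Algorithm 1 uses the normalized Chebyshev polynomials of $J$, the proof of (4.10) gives any factor above the Chebyshev factor. The outputs may then have negative entries. Replacing these by zero does not increase the error, but that step is not of the form (3.1).

## 5 Numerical examples

**Example 5.1.** Table 1 lists the asymptotic worst-case number of steps per decimal digit for $l=2$ and an initial subsolution. The entries are evaluated from formulas and are not timings. The three step counts are $\log10$ divided by $s_0$, by $\Lambda$ and by $\operatorname{arcosh}(1/c)$.

*Table 1. Steps per digit.*

| $c$ | TSM | Best nonnegative mixing | Chebyshev | $\Lambda/s_0$ |
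|---|---|---|---|---|
| 0.5 | 3.32 | 2.19 | 1.75 | 1.515 |
| 0.9 | 21.9 | 13.9 | 4.93 | 1.569 |
| 0.99 | 229 | 146 | 16.2 | 1.571 |
| 0.9999 | 23025 | 14658 | 163 | 1.571 |

The small parameter $\eta$ served to obtain the exact constant. The square root is already lost on an explicit irreducible matrix with moderate entries.

**Example 5.2.** Let $1/2<c<1$, and let $A=I-G$ be symmetric and tridiagonal of order $2n$ with unit diagonal. Put
$$G_{i,i+1}=c/2\quad(i<n),\qquad G_{i,i+1}=1/4\quad(i\ge n),\qquad\mathbf b=\mathbf e_1+\mathbf e_{2n}.$$
This is a scaled reaction–diffusion problem in two materials, with boundary data at both ends. Since $\|G\|\le c$, the Chebyshev method reduces the residual with factor $c/(1+\sqrt{1-c^2})$.

For $j<n$, the three-term recurrence gives $U_j(G/c)\mathbf e_1=\mathbf e_{j+1}$ and $U_j(2G)\mathbf e_{2n}=\mathbf e_{2n-j}$. Let $1\le k<n$, and let $\mathbf y=q(G)\mathbf b\in\mathcal K_k$ be nonnegative, with residual $\mathbf r=p(G)\mathbf b$. Then
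$$q(t)=\sum_{j<k}y_{2n-j}U_j(2t),\qquad p(t)=\sum_{j\le k}r_{j+1}U_j(t/c).$$

Since $|U_j|\le j+1$ on $[-1,1]$, the second identity gives $\|p\|_{[-c,c]}\le(k+1)^{3/2}\|\mathbf r\|$. The zeros of $U_j(1+u)$ are negative, so its coefficients are positive. The first identity therefore shows that $u\mapsto p((1+u)/2)$ belongs to $\mathbb P_k^+$. Applying (4.5) on the interval $|u|\le2c-1$, we get
$$\|\mathbf b-A\mathbf y\|\ge\frac{(2c-1)^{2k}}{(k+1)^{3/2}(20k)^5}.$$
Up to a polynomial factor, nonnegative Krylov vectors with $k<n$ thus reduce the residual no faster than $(1-4(1-c))^k$ when $c>3/4$.

## 6 Conclusion

We have bounded what restarting, relaxation or any other bounded choice of mixing coefficients can achieve for the Jacobi splitting of a symmetric strong $\mathcal M$-tensor when the iterates must stay nonnegative. In the worst case over all dimensions, the factor $c$ cannot be improved from a supersolution. From a subsolution it cannot be improved beyond $R>c^{\pi/2}$. The number $R$ is exact for matrices, and for prescribed schemes of every order.

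In particular, optimizing the relaxation parameters of the RTSMRAA cannot reduce the worst-case number of steps per digit by a factor larger than $\pi/2$. It remains open whether least squares coefficients with a suitable relaxation attain $R$, and what the corresponding limit is for SOR splittings.

## References

[1] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*, AMS, 1990.

[2] D. G. Anderson, Iterative procedures for nonlinear integral equations, *J. ACM* 12 (1965).

[3] M. Barré, A. Taylor, A. d'Aspremont, Convergence of constrained Anderson acceleration, arXiv:2010.15482.

[4] W. Bergweiler, A. Eremenko, Distribution of zeros of polynomials with positive coefficients, *Ann. Acad. Sci. Fenn. Math.* 40 (2015).

[5] C. Bolley, M. Crouzeix, Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques, *RAIRO Anal. Numér.* 12 (1978).

[6] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

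[7] X. Chen, C. T. Kelley, Convergence of the EDIIS algorithm for nonlinear equations, *SIAM J. Sci. Comput.* 41 (2019).

[8] W. Ding, L. Qi, Y. Wei, $\mathcal M$-tensors and nonsingular $\mathcal M$-tensors, *Linear Algebra Appl.* 439 (2013).

[9] W. Ding, Y. Wei, Solving multi-linear systems with $\mathcal M$-tensors, *J. Sci. Comput.* 68 (2016).

[10] C. Garner, G. Lerman, T. Zhang, Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations, arXiv:2311.02490.

[11] G. H. Golub, R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.* 3 (1961).

[12] V. Goyal, J. Grand-Clément, A first-order approach to accelerated value iteration, *Oper. Res.* 71 (2023).

[13] G. Lerman, T. Zhang, When windowed Anderson acceleration converges faster, arXiv:2610.30073.

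[14] D. Liu, T. Hu, X. Liu, Restarted nonnegativity preserving tensor splitting methods via relaxed Anderson acceleration for solving multilinear systems, arXiv:2211.10857.

[15] D. Liu, W. Li, S.-W. Vong, The tensor splitting with application to solve multi-linear systems, *J. Comput. Appl. Math.* 330 (2018).

[16] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] J. Niu, L. Du, T. Sogabe, S.-L. Zhang, A tensor alternating Anderson–Richardson method for solving multilinear systems with $\mathcal M$-tensors, arXiv:2401.07602.

[19] R. D. Nussbaum, B. Walsh, Approximation by polynomials with nonnegative coefficients and the spectral theory of positive operators, *Trans. Amer. Math. Soc.* 350 (1998).

[20] I. E. Pritsker, R. S. Varga, Weighted polynomial approximation in the complex plane, *Constr. Approx.* 14 (1998).

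[21] D. Ruelle, Zeta-functions for expanding maps and Anosov flows, *Invent. Math.* 34 (1976).

[22] A. Toth, C. T. Kelley, Convergence analysis for Anderson acceleration, *SIAM J. Numer. Anal.* 53 (2015).

[23] H. F. Walker, P. Ni, Anderson acceleration for fixed-point iterations, *SIAM J. Numer. Anal.* 49 (2011).
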